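\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\bE{{\mathbb E}} \def\bP{{\mathbb P}} \def\bR{{\mathbb R}} \def\bZ{{\mathbb Z}}
\def\CF{{\cal F}} \def\CN{{\cal N}} \def\CE{{\cal E}} \def\CK{{\cal K}} \def\CZ{{\cal Z}}
\def\Tr{{\rm Tr}\,} \def\vep{\varepsilon} \def\vs{\vskip 0.2cm}

\begin{document}
\title{Penalizing triangles can crystallize Erd\H os-R\'enyi random graphs
with large interaction radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Erd\H os-R\'enyi random graphs with edge probability $(c/N)h((i-j)/R)$,
reweighted by $\exp(-g\Tr A^3)$ with $g>0$. The profile $h$ is even, integrable and
non-increasing in the distance. We let $N,c,R\to\infty$ with $c,R=o(N)$ and
$cR/N\to\infty$. The effective coupling is $\tau=(1-e^{-6g})c^2R/N^2$.

We prove that translation invariance is spontaneously broken at large $\tau$ whenever
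the Fourier transform of $h$ takes a negative value: the vertex degrees then oscillate
along the line on the scale $R$. For small $\tau$, almost all degrees are
asymptotically equal. For $h(x)=\exp(-|x|^\gamma)$, the oscillations are present in
the limit $\tau\to\infty$ if and only if $\gamma>2$.

For rapidly decaying profiles close to an indicator function, including
$\exp(-|x|^\gamma)$ with large $\gamma$, we solve the model in the limit
$\tau\to\infty$. We find the free energy and show that a typical graph is, up to a
vanishing fraction of edges and vertices, bipartite with classes made of alternating
intervals of one explicit length.
\end{abstract}

\section{Introduction}

An exponential random graph can be viewed as a discrete matrix model, in which the law
of a random adjacency matrix $A$ is reweighted by the exponential of a trace. The basic
example is the triangle model, with partition function
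$$
Z(g)=\bE\exp\{-gX\},\qquad X=\Tr A^3 . \eqno(1.1)
$$
The main questions concern the limiting free energy, the structure of typical graphs
and the presence of phase transitions.

For the classical ensemble $G(n,p)$ and $g>0$ much is known. The dense case is treated
in \cite{AR,CD}. \L uczak \cite{Lu} proved that random triangle-free graphs with many
more than $n^{3/2}$ edges are almost bipartite. Jenssen, Perkins, Potukuchi and Simkin
\cite{J1} found a phase transition at $p\asymp n^{-1/2}$. Variational formulas for
this range were obtained in \cite{J2,KP}, and Kwan and Pham \cite{KP} located the
transition for triangle-free graphs. In $G(n,p)$ the vertices have no positions, so
spatial order cannot arise.

Khorunzhiy \cite{K} studied an ensemble with a one-dimensional geometry, where the
edge probability is
$$
p_{ij}={c\over N}\,h\Big({i-j\over R}\Big),\qquad h=e^{-\psi^2},\qquad 1\ll R\ll N .
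\eqno(1.2)
$$
He found the limits of all cumulants of $X$ in three regimes determined by $c^2R/N^2$,
and discussed what cumulant expansions suggest about free energies and phase
transitions. The cumulants describe $\log Z(g)$ at $g=0$ only, and they have the same
form for all profiles $h$.

In the present paper we study the measure behind (1.1), (1.2) and show that at strong
coupling the shape of $h$ decides what a typical graph looks like. If the Fourier
transform $\hat h$ is somewhere negative, then the model passes from a homogeneous
phase to a phase in which the degrees are modulated in space. For the Gaussian profile,
and more generally for completely positive ones, no modulation survives at strong
coupling. For steep profiles we determine the strong coupling limit: it is a crystal
with explicit period and free energy.

The role of the sign of $\hat h$ is classical for pair potentials of Kac type
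\cite{GP}, and periodic stripes are known to be ground states of certain long-range
Ising chains \cite{GLL}. Our model has no spins and no pair potential. Its ground
states are triangle-free graphs of maximal weight, which are not known in advance to be
bipartite. When $h$ is an indicator function, this extremal problem goes back to Chung
and Trotter \cite{CT}. Lang, M\"uyesser, Schacht and Schildkraut
\cite[Proposition 1.7]{LM} bound the maximal density between $2-\sqrt2$, the value for
stripes, and $3/5$.

The key step is Lemma 3.2. After a symmetrization in the manner of Zykov \cite{Z}, the
weighted degree of a triangle-free graph is close to a Lipschitz function of the
position, and an interval where this function exceeds half of the full degree contains
no edge. The second fact is a local and weighted relative of the minimum degree bound
\cite[Theorem 1.5]{LM}. Hence a mean degree above one half forces oscillations. The
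probabilistic tools, hypergraph containers \cite{BMS,ST} and contraction of Glauber
dynamics, are standard.

Section 2 contains the statements. In Section 3 we study triangle-free graphs of large
weight for a general profile, and in Section 4 we determine them for steep profiles.
The theorems on strong and weak coupling are proved in Sections 5 and 6. Section 7
lists what remains open.

\section{Main results}

A {\it profile} is an even function $h:\bR\to[0,1]$, non-increasing on $[0,\infty)$,
with $0<V_0=\int h<\infty$. We write $\hat h(\xi)=\int h(x)\cos(\xi x)\,dx$. Let $\bP$
be the law of the graph $G$ on $\{1,\dots,N\}$ with independent edges of probabilities
$p_{ij}=p\,h((i-j)/R)$, where $p=c/N$. We identify a graph with its edge set and with
its adjacency matrix. For $g\in(0,\infty]$, which may depend on $N$, put
$$
\mu(G)={e^{-gX(G)}\,\bP(G)\over Z(g)},\qquad \CF={1\over cR}\log Z(g),\qquad
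\zeta=1-e^{-6g},\qquad \tau=\zeta p^2R . \eqno(2.1)
$$
The value $g=\infty$ means conditioning on the absence of triangles. We always consider
the limiting transition
$$
N,c,R\to\infty,\qquad R=o(N),\qquad c=o(N),\qquad pR\to\infty . \eqno(2.2)
$$
The last condition is automatic if $\tau$ is bounded away from zero. We write ``whp''
for ``with $\mu$-probability tending to one''.

Let $d_i$ be the degrees of $G$ and $\bar d$ their average. As an order parameter we use
$$
\Omega(G)={1\over N}\sum_{i=1}^N{|d_i-\bar d|\over pR}. \eqno(2.3)
$$

\vs
{\bf Theorem 2.1.} {\it For any profile, if $\tau\le1/(40V_0)$, then
$\bE_\mu\Omega\to0$ in the limit (2.2).}
\vs

To describe strong coupling, we define
$$
M=M(h)=\lim_{R,\,N/R\to\infty}\ {1\over NR}\ \max_H\sum_{\{i,j\}\in H}
h\Big({i-j\over R}\Big),\qquad \Delta=2M-{V_0\over2}, \eqno(2.4)
$$
where $H$ runs over triangle-free graphs on $\{1,\dots,N\}$. The limit exists by
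Lemma 3.1. Let $\ell_0$ be given by $\int_{-\ell_0/2}^{\ell_0/2}h=V_0/2$. We call $h$
{\it completely positive} if $h(x-y)=\int f_\omega(x)f_\omega(y)\,\varpi(d\omega)$ for a
$\sigma$-finite measure $\varpi$ and a measurable function $f\ge0$.

\vs
{\bf Theorem 2.2.} {\it For any profile $h$ and any $\vep>0$ there is $\tau_0$ such
that, in the limit (2.2) with $\tau\ge\tau_0$,
$$
\limsup\big|\CF-M+V_0/2\big|\le\vep \eqno(2.5)
$$
and the following statements hold.

i) If $\hat h$ takes a negative value, then $\Delta\ge{1\over4}\sup(-\hat h)>0$. Whp
there is a $1$-Lipschitz function $D$ on $\bR$, depending on $G$, such that
$$
{1\over N}\sum_{i=1}^N\Big|{d_i\over pR}-D\Big({i\over R}\Big)\Big|\le\vep
\quad\hbox{and}\quad
\min_{[x,x+\ell_0]}D\le{\bar d\over pR}-\Delta+\vep\quad\hbox{for all }x . \eqno(2.6)
$$
Moreover, whp $\Omega\ge\Delta^2/\ell_0-\vep$.

ii) If $h$ is completely positive, then $M=V_0/4$ and whp $\Omega\le\vep$.}
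\vs

Relation (2.6) is the sense in which translation invariance is broken. The degree
follows a continuous function of the position, and this function falls a fixed amount
below its mean in every window of $\ell_0R$ vertices. Together with Theorem 2.1, this
gives a phase transition at $\tau$ of order one for every profile in (i).

For a partition of $\{1,\dots,N\}$ into consecutive intervals $B_1,B_2,\dots$, let
$\Gamma$ be the complete bipartite graph between the union of the even intervals and
the union of the odd ones. We call $\Gamma$ an {\it $\vep$-crystal of width $a$} if
$\sum_k\big||B_k|-aR\big|\le\vep N$. For a graph $H$ we put $(P_H)_{ij}=p_{ij}H_{ij}$,
and for a matrix $A$ we put $\|A\|_\Box=\max_{I,J}|\sum_{i\in I,j\in J}A_{ij}|$.
Finally, $\chi$ is the indicator of $[-1,1]$ and
$$
S(\ell)=\int_0^\infty h(t)\,{\rm dist}(t/\ell,2\bZ)\,dt . \eqno(2.7)
$$

\vs
{\bf Theorem 2.3.} {\it There is an absolute constant $\delta>0$ with the following
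property. Let the profile $h$ satisfy
$$
\int|h-\chi|\le\delta\qquad\hbox{and}\qquad
\int_t^\infty h\le{h(t)\over10}\quad\hbox{for }t\ge1.1 . \eqno(2.8)
$$
Then $S$ has a unique maximum point $a$ in $[0.6,0.8]$, and $M=S(a)$. For every
$\vep>0$ there is $\tau_0$ such that, in the limit (2.2) with $\tau\ge\tau_0$, whp
there is an $\vep$-crystal $\Gamma$ of width $a$ with
$$
\|G-P_\Gamma\|_\Box\le\vep\,cR . \eqno(2.9)
$$
In particular, at most $\vep cR$ edges of $G$ lie outside $\Gamma$. If $\tau\to\infty$,
then $\CF\to S(a)-V_0/2$.}

\vs
{\bf Corollary 2.1.} {\it Let $h(x)=\exp(-|x|^\gamma)$, and let $\tau\to\infty$ in (2.2).

i) If $0<\gamma\le2$, then $\CF\to-V_0/4$ and $\Omega\to0$ in probability.

ii) If $\gamma>2$, then $\lim\CF>-V_0/4$ and whp $\Omega$ exceeds a positive constant.

iii) If $\gamma$ is sufficiently large, then Theorem 2.3 applies.}
\vs

{\it Remark 1.} The normalization of $\CF$ is that of \cite[Theorem 2.3]{K}. The second
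regime of that theorem corresponds to fixed $g$ and fixed $c^2R/N^2$. The first one
corresponds to $c^2R/N^2\to\infty$ and $g=g'N^2/(c^2R)$, so that $\tau\to6g'$. The
transition therefore occurs in both regimes.

{\it Remark 2.} The proofs of Theorems 2.2 and 2.3 use only that $X\ge\Tr A^3$ and that
$X$ vanishes on triangle-free graphs. They also cover the weighted variable $X^{(1,3)}$
of \cite{K}.

{\it Remark 3.} The width $a$ solves $\sum_{j\ge0}(-1)^j\int_{ja}^{(j+1)a}t\,h(t)\,dt=0$.
For $h=\chi$ we get $a=1/\sqrt2$ and $M=2-\sqrt2$, the lower of the two bounds in
\cite{LM}, and the free energy tends to $1-\sqrt2$ as $\tau\to\infty$.

{\it Remark 4.} As $\tau\to\infty$, Theorem 2.3 gives periodicity over any fixed number
of periods around almost every vertex. We do not claim that the phase of the pattern is
coherent across all $N$ vertices.

\section{Triangle-free graphs of large weight}

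\subsection{Weights and lower bounds}

Put $L=N/R$ and identify the vertex $i$ with the interval $[(i-1)/R,i/R)$. A graph $H$
becomes a symmetric subset of $[0,L)^2$. Let $\CN(x)$ be the set of points adjacent to
$x$, and let
$$
d_H(x)=\int_{\CN(x)}h(x-y)\,dy,\qquad W(H)={1\over2}\int d_H(x)\,dx . \eqno(3.1)
$$
We use the same notation for any symmetric measurable subset of $\bR^2$. The total
variation of $h$ is at most $2$, so for $x$ in the vertex $i$,
$$
\Big|\sum_jH_{ij}\,h\Big({i-j\over R}\Big)-R\,d_H(x)\Big|\le4 . \eqno(3.2)
$$
For every measurable $E$ the function $h*1_E$ is $1$-Lipschitz, because
$\int(h(t)-h(t-x))_+dt=\int_{-x/2}^{x/2}h\le x$ for $x>0$.

\vs
{\bf Lemma 3.1.} {\it The limit (2.4) exists, and $W(H)\le ML$ for all $N,R$ and all
triangle-free $H$. Moreover $M\ge S(\ell)$ for all $\ell>0$, and
$M\ge V_0/4-\hat h(\xi)/8$ for all $\xi$. In particular $M\ge V_0/4$.}
\vs

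{\it Proof.} Let $m(N,R)$ be the maximum of $W(H)/L$ over triangle-free $H$. By (3.2)
it differs from the quantity in (2.4) by $O(1/R)$. Suppose that $f$ is continuous and
that for all $N,R$ there is a random triangle-free graph containing each pair $\{i,j\}$
with probability $f(|i-j|/R)$. Then its mean weight is a Riemann sum, and
$\liminf m\ge\int_0^\infty fh$.

Take a fixed triangle-free $H_0\subset[0,L_0)^2$ and place disjoint copies of it
periodically along $\bR$. Join $i$ and $j$ if the points $U+i/R$ and $U+j/R$ are
adjacent, where $U$ is uniform over a period. Here $\int_0^\infty fh=W(H_0)/L_0$. Hence
$\liminf m\ge\sup m$, which proves the first two claims.

The same sampling, applied to the complete bipartite graph on alternating intervals of
length $\ell$, gives $f(t)={\rm dist}(t/\ell,2\bZ)$. Finally, let $U$ be uniform on
$[0,2\pi]$. Given $U$, attach to the vertices independent signs with means
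$\cos(U+\xi i/R)$, and join vertices of opposite signs. This gives
$f(t)={1\over2}-{1\over4}\cos\xi t$. The last claim follows by letting $\xi\to\infty$.
$\Box$

\subsection{Saturated graphs and their cells}

For a triangle-free graph $H$ we define
$$
D(x)=\max\{h*1_E(x):\ E\hbox{ is an independent set of vertices of }H\},\qquad x\in\bR .
\eqno(3.3)
$$
This function is $1$-Lipschitz, and $D\le V_0/2$ outside $(0,L)$. Neighborhoods are
independent, so $d_H\le D$. We say that $H$ is {\it $\vep$-saturated} if
$D\le d_H+\vep$ on $[0,L)$. The {\it cells} of such a graph are the components of the
open set $\{D>V_0/2+2\vep\}$.

\vs
{\bf Lemma 3.2.} {\it Let $R\ge6/\vep$.

i) For every triangle-free $H$ there is an $\vep$-saturated triangle-free $H'$ with
$$
W(H\triangle H')\le{2V_0\over\vep}\big(W(H')-W(H)\big). \eqno(3.4)
$$

ii) In an $\vep$-saturated triangle-free graph no two points of a cell are adjacent,
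and every cell is shorter than $\ell_0$.}
\vs

{\it Proof.} Suppose that $h*1_E(x)>d_H(x)+\vep$ for an independent set $E$ and a point
$x$ of the vertex $i$. Replace the neighborhood of $i$ by $E\setminus\{i\}$. The graph
remains triangle-free. By the Lipschitz property, the degree increases by at least
$\vep-3/R\ge\vep/2$ at every point of $i$. So $W$ increases by at least $\vep/(2R)$,
while the changed pairs have weight at most $V_0/R$. We repeat this step as long as
possible and obtain (i).

Suppose that a cell contains adjacent points $x<y$. Choose them so that their vertices
are as close as possible. Then no vertex strictly between these two is adjacent to $x$
or to $y$. The sets $\CN(x)$ and $\CN(y)$ are disjoint. By monotonicity, a point $t<x$
contributes at most $h(x-t)$ to $d_H(x)+d_H(y)$, and a point $t>y$ contributes at most
$h(t-y)$. Therefore
$$
d_H(x)+d_H(y)\le V_0+2/R .
$$
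This is impossible, since both degrees exceed $V_0/2+\vep$. At the midpoint of a cell
of length $\ell$ we now have $V_0/2<d_H\le V_0-\int_{-\ell/2}^{\ell/2}h$, so
$\ell<\ell_0$. $\Box$

\subsection{Completely positive profiles}

{\bf Lemma 3.3.} {\it If $h$ is completely positive, then $M=V_0/4$. If, in addition,
$H$ is triangle-free and $W(H)\ge(M-\eta)L$ with $0<\eta\le1$, then
$\int_0^L|2d_H-V_0|\le\big((2+V_0)\sqrt\eta+o(1)\big)L$ as $L\to\infty$.}
\vs

{\it Proof.} By the Motzkin-Straus theorem \cite{MS}, a triangle-free graph satisfies
$\sum_{i,j}H_{ij}v_iv_j\le{1\over2}(\sum_iv_i)^2$ for all $v_i\ge0$. Consider the form
$$
{\cal B}(v,v')=\int_0^L\!\!\int_0^L\big(1-2\cdot1_H(x,y)\big)\,h(x-y)\,v(x)v'(y)\,dx\,dy .
$$
For bounded $v\ge0$, apply that theorem to the integrals of $f_\omega v$ over the
vertices and integrate in $\omega$. This gives ${\cal B}(v,v)\ge0$. Since
${\cal B}(1,1)=\int_0^Lh*1_{[0,L]}-4W(H)\le V_0L-4W(H)$, we get $M=V_0/4$.

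In the second claim ${\cal B}(1,1)\le4\eta L$. Let $v$ be the sign of
$h*1_{[0,L]}-2d_H$ and $t=\sqrt\eta$. Then
$$
0\le{\cal B}(1-tv,1-tv)\le4\eta L-2t\int_0^L\big|h*1_{[0,L]}-2d_H\big|+t^2V_0L .
$$
It remains to note that $\int_0^L|h*1_{[0,L]}-V_0|=o(L)$. $\Box$

\section{Ground states for steep profiles}

This section proves the deterministic part of Theorem 2.3.

\vs
{\bf Proposition 4.1.} {\it Let $h$ satisfy (2.8) with a sufficiently small absolute
constant $\delta$. Then $S$ has a unique maximum point $a$ in $[0.6,0.8]$, and
$M=S(a)$. For every $\vep>0$ there is $\eta>0$ such that, for large $R$ and $L$, every
triangle-free $H$ with $W(H)\ge(M-\eta)L$ satisfies $W(H\triangle\Gamma)\le\vep L$ for
some $\vep$-crystal $\Gamma$ of width $a$.}
\vs

We first bound the weight with an error $O(\delta)$ per unit length. This bound
penalizes every visible deviation from stripes. Where there is no such deviation, we
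replace it by an exact bound.

We put $u=1/\sqrt2$, $b=1-u$ and $\lambda=3-2\sqrt2$. By $o_\delta(1)$ we denote
quantities that tend to zero with $\delta$, uniformly in all other data. Condition (2.8)
gives $\int_t^\infty h\le\delta e^{-10(t-1.1)}$ for $t\ge1.1$. With the monotonicity
of $h$, this implies
$$
1-h(0.95),\quad h(1.05),\quad\int_1^\infty t\,h(t)\,dt,\quad
\sum_{j\ge2}j^2h(0.6j)\ =\ O(\delta). \eqno(4.1)
$$
On $[0.6,0.8]$ the function $S(\ell)$ is within $\delta/2$ of $2-\ell-1/(2\ell)$, which
has its only maximum at $u$. We fix a maximum point $a$ of $S$ on this interval. It is
an interior point, and $2S(a)\ge1+\lambda-\delta$.

\subsection{A first estimate}

Let $R\ge6/\delta$ and let $H$ be triangle-free and $\delta$-saturated. Put
$\varphi=D-V_0/2-2\delta$ and $\CN_1(x)=\CN(x)\cap[x-1,x+1]$. Then
$\big|d_H(x)-|\CN_1(x)|\big|\le\delta$, $|V_0-2|\le\delta$, and all cells are shorter
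than $3/2$. On a cell $(z,z+\ell)$ we define
$$
\ell(x)=\ell,\qquad\phi(x)=\min\{x-z,\ z+\ell-x,\ (1-\ell)_+\},
$$
and outside the cells we put $\ell(x)=\phi(x)=0$. The function $\varphi$ is
$1$-Lipschitz and vanishes at the ends of each cell. Lemma 3.2 gives
$|\CN_1(x)|\le2-\min(\ell,1)$ on the cell. Hence $\varphi\le\phi+2\delta$ everywhere.

The mean of $\phi$ over a cell is at most $\lambda-{1\over4}(\ell-u)^2$. Indeed, for
$\ell\le2/3$ the mean is $\ell/4$, and by concavity it suffices to check $\ell=0$ and
$\ell=2/3$. For $2/3\le\ell\le1$ it is
$(1-\ell)(2\ell-1)/\ell=\lambda-2(\ell-u)^2/\ell$. For $1\le\ell\le3/2$ it is zero.

We define the defect density and the local defect by
$$
q(x)={1\over4}(\ell(x)-u)^2+(\phi(x)-\varphi(x))_+,\qquad Q(x)=\int_{x-10}^{x+10}q,
$$
with $q=1$ outside $[0,L]$. The preceding bounds show that for every interval
$I\subset[0,L]$ whose ends are not in cells,
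$$
\int_I\big(d_H-2S(a)\big)\le6\delta|I|-\int_Iq . \eqno(4.2)
$$

\subsection{Structure of the graph where the defect is small}

A cell is {\it long} if its length is at least $0.6$, and a {\it wall} is the left end
of a long cell. Let $s(x)=(-1)^k$, where $k$ is the number of walls in $(-\infty,x]$.

\vs
{\bf Lemma 4.1.} {\it For every $\rho>0$ there is $\kappa(\rho)\in(0,1)$ such that the
following holds whenever $\delta\le\kappa(\rho)$ and $Q(x_0)\le\kappa(\rho)$.

i) Every point of $[x_0-5,x_0+5]$ lies between two consecutive walls whose distance
differs from $u$ by at most $\rho$.

ii) For every $x\in[x_0-2,x_0+2]$ there is a sign $\sigma(x)$ such that $\CN_1(x)$
differs from $\{s=-\sigma(x)\}\cap[x-1,x+1]$ by a set of measure at most $\rho$. If $x$
is farther than $\rho$ from all walls, then $\sigma(x)=s(x)$.}
\vs

{\it Proof.} Consider a sequence of counterexamples with $\delta\to0$ and
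$Q(x_0)\to0$, translated so that $x_0=0$. We pass to subsequences freely. Since
$\ell(x)\to u$ in measure on $[-10,10]$, the long cells that meet $[-9,9]$ have lengths
$u+o(1)$ and cover this interval up to measure $o(1)$. So (i) holds eventually.

We may assume that on $[-8,8]$ the walls converge to a progression $Y$ of step $u$, and
that $s$ converges to a function $s_\infty$ which changes sign at the points of $Y$.
Put $\phi_\infty(x)=\min\{{\rm dist}(x,Y),b\}$. Then
$$
\big|\{s_\infty=\mp s_\infty(x)\}\cap[x-1,x+1]\big|=1\pm\phi_\infty(x). \eqno(4.3)
$$
We have $\phi\to\phi_\infty$ and $\varphi-\phi\to0$ in measure. As $\varphi$ is
Lipschitz, it converges to $\phi_\infty$ uniformly. Thus
$$
|\CN_1(x)|=1+\phi_\infty(x)+o(1)\quad\hbox{uniformly on }[-8,8]. \eqno(4.4)
$$

Let $J$ be a long cell that meets $[-4,4]$ and converges to $(z,z+u)$. The point
$x'=z-b$ lies in the preceding long cell and has no neighbor there. By (4.4),
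$|\CN_1(x')|=2-u+o(1)$. So $x'$ is adjacent, up to measure $o(1)$, to all of
$[z-1-b,z-u]\cup J$. In the same way $x''=z+u+b$ is adjacent to almost all of
$J\cup[z+2u,z+u+b+1]$.

Call $y\in J$ {\it typical} if it is adjacent to both $x'$ and $x''$. The other points
of $J$ have measure $o(1)$. A typical $y$ has no neighbor in
$J\cup\CN(x')\cup\CN(x'')$. Hence $\CN_1(y)$ lies, up to measure $o(1)$, in the two
long cells next to $J$. By (4.3) and (4.4), it coincides with
$\{s=-s(y)\}\cap[y-1,y+1]$ up to measure $o(1)$, uniformly in typical $y$.

Now let $x_n\to x$ be points at which (ii) fails. Let $f_\pm$ be weak limits of the
indicators of the sets of typical points of $\CN_1(x_n)$ with $s=\pm1$. Then $f_\pm$ is
at most the indicator of $\{s_\infty=\pm1\}\cap[x-1,x+1]$, and
$$
\int(f_++f_-)=1+\phi_\infty(x). \eqno(4.5)
$$
The set $\CN(x_n)$ is independent. By the preceding paragraph, the supports of $f_+$ and
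$f_-$ are therefore at distance at least $1$.

Suppose that both supports are non-empty. Between two closest points of the two
supports there is an interval of length at least $1$ on which $f_++f_-=0$. By (4.5) this
length equals $1$, the point $x$ belongs to $Y$, and $f_++f_-=1$ on the rest of
$[x-1,x+1]$. Since $2u>1$, one of the points $x\pm u\in Y$ lies outside the closure of
that interval. This point belongs to both supports, which is impossible.

Thus $f_\sigma=0$ for some sign $\sigma$. By (4.3) and (4.5), $f_{-\sigma}$ is the
indicator of $\{s_\infty=-\sigma\}\cap[x-1,x+1]$, and $\sigma=s_\infty(x)$ unless
$x\in Y$. Weak convergence of indicators to an indicator is convergence in $L^1$. So
(ii) holds at $x_n$ for large $n$, a contradiction. $\Box$

\subsection{Periodic colorings}

For $\sigma:\bR\to\{\pm1\}$ we write $\Gamma_\sigma=\{(x,y):\sigma(x)\ne\sigma(y)\}$
and $d_\sigma=d_{\Gamma_\sigma}$.

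\vs
{\bf Lemma 4.2.} {\it Let $z_{k+n}=z_k+T$ and $|z_{k+1}-z_k-u|\le0.01$ for $k\in\bZ$,
and put $O_k=[z_k-0.01,z_k+0.01]$. Let $\sigma$ be measurable, let
$\sigma(x+T)=(-1)^n\sigma(x)$, and let $\sigma=(-1)^k$ between $O_k$ and $O_{k+1}$. Then
there is a coloring $\sigma^*$, with the same periodicity and equal to $\sigma$ outside
the $O_k$, that changes sign at one point $z_k^*$ of each $O_k$ and satisfies
$$
\int_0^Td_\sigma\le2S(a)T-\sum_{k=1}^n\Big((\ell_k-a)^2+{m_k^2\over2}\Big), \eqno(4.6)
$$
where $\ell_k=z_{k+1}^*-z_k^*$ and $m_k=|\{\sigma\ne\sigma^*\}\cap O_k|$. Moreover, the
maximum point $a$ is unique.}
\vs

{\it Proof.} Choose $z_k^*$ so that $\sigma$ and $\sigma^*$ have equal integrals over
$O_k$. Put $\bar\sigma=(\sigma+\sigma^*)/2$ and $\Phi=h*\bar\sigma$. Since
$2d_\sigma=V_0-\sigma\cdot(h*\sigma)$,
$$
\int_0^T(d_{\sigma^*}-d_\sigma)=\sum_{k=1}^n\int_{O_k}(\sigma-\sigma^*)
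\big(\Phi-\Phi(z_k^*)\big). \eqno(4.7)
$$
The measure $\nu=-dh$ on $(0,\infty)$ has mass at most $1$, and by (4.1) the interval
$[0.9,1.1]$ carries mass $1-O(\delta)$. For almost all $x$,
$$
\Phi'(x)=\int\big(\bar\sigma(x+t)-\bar\sigma(x-t)\big)\,\nu(dt).
$$
For $x\in O_k$ and $t\in[0.9,1.1]$ the integrand equals $2(-1)^{k+1}$. So
$(-1)^{k+1}\Phi'\ge1$ on $O_k$. The integrand of (4.7) is thus at least $2|x-z_k^*|$
where $\sigma\ne\sigma^*$, and the $k$-th integral is at least $m_k^2/2$.

Let $K(t)=\int_t^\infty(t'-t)h(t')\,dt'$, so that $K''=h$. The pairs with $x<z_k^*$ and
$y>z_{k+j}^*$ have weight $K(z_{k+j}^*-z_k^*)$. For an integer $r\ge0$, the number
$r+2\sum_{j\ge1}(-1)^j(r-j)_+$ is $1$ if $r$ is odd and $0$ otherwise. Applying this to
the number of sign changes between $x$ and $y$, we get
$$
{1\over2}\int_0^Td_{\sigma^*}=\Psi(\ell_1,\dots,\ell_n)
=\sum_{k=1}^n\Big(K(0)+2\sum_{j\ge1}(-1)^jK(\ell_k+\dots+\ell_{k+j-1})\Big),
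$$
with indices taken modulo $n$. On the cube $[0.6,0.8]^n$, the second derivative of
$\Psi$ along a segment with unit direction is almost everywhere at most
$$
-2h(0.8)+2\sum_{j\ge2}j^2h(0.6j)\le-1,
$$
by the Cauchy-Schwarz inequality and (4.1). We have $\Psi(t,\dots,t)=ntS(t)$ and
$S'(a)=0$. By cyclic symmetry, all partial derivatives of $\Psi$ at $(a,\dots,a)$ equal
$S(a)$. Therefore, on the whole cube,
$$
\Psi(\ell_1,\dots,\ell_n)\le S(a)\sum_k\ell_k-{1\over2}\sum_k(\ell_k-a)^2 .
$$
This proves (4.6), and the case $n=1$ shows that $a$ is unique. $\Box$

\subsection{Proof of Proposition 4.1}

Fix $\kappa=\kappa(0.01)$ and take $\delta$ small in terms of $\kappa$. Let $H$ be
$\delta$-saturated, and let $\CZ$ be the set of walls $z$ with $Q(z)\le\sqrt\delta$.
The points of $\CZ$ cut $[0,L]$ into intervals. Such an interval is {\it bad} if it is
the first or the last one, or if it contains a point with $Q>\kappa$. A {\it run} is a
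maximal union of consecutive intervals that are not bad.

\vs
{\it Bad intervals.} Let $I$ be bad. Every subinterval $[t,t+24]\subset I$ has $q$-mass
greater than $\sqrt\delta$. Otherwise $(t+12,t+14)$ would meet a long cell, because
$q\ge1/400$ outside long cells, and the left end of this cell would be a point of $\CZ$
inside $I$. Hence $\int_Iq\ge\sqrt\delta\,\lfloor|I|/24\rfloor$. If both ends of $I$
are in $\CZ$, then also $\int_Iq\ge\kappa-2\sqrt\delta$. In this case (4.2) gives
$$
\int_I\big(d_H-2S(a)\big)\le-{\kappa\over4}-{\sqrt\delta\over100}|I| . \eqno(4.8)
$$
For the first and the last interval, (4.8) holds with $-\kappa/4$ replaced by $1$.

\vs
{\it Edges inside a run.} Let $I$ be a run. Lemma 4.1 with $\rho=0.01$ applies at each
point of $I$ and determines a unique measurable coloring $\sigma$ of $I$. Put
$$
W_+=W\big((H\setminus\Gamma_\sigma)\cap I^2\big),\qquad
W_-=W\big((\Gamma_\sigma\setminus H)\cap I^2\big).
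$$
Let $x<y$ be points of $I$ of the same color. If $y-x\le1.1$, then the set
$\{s=-\sigma(x)\}$ has measure at least $0.18$ in $[y-1,x+1]$. So $x$ and $y$ have a
common neighbor and are not adjacent.

Suppose that $y-x>1.1$ and that $x,y$ are adjacent. The set $\CN(x)\cap(x,x+1)$ has
measure at least $1/4$. Each point $t$ of it has color $-\sigma(x)$, by what was just
shown, and is not adjacent to $y$. Thus $(t,y)\in\Gamma_\sigma\setminus H$. We spread
the weight $h(y-x)$ uniformly over these pairs. By (2.8), a pair $(t,y)$ receives in
total at most
$$
4\int_{\max(y-t,\,1.1)}^\infty h\ \le\ 0.4\,h(y-t).
$$
Hence $W_+\le0.4\,W_-$, and so
$$
W(H\cap I^2)\le W(\Gamma_\sigma\cap I^2)-{1\over3}(W_++W_-). \eqno(4.9)
$$

{\it Edges leaving a run.} Let $I$ consist of $n$ intervals between consecutive walls.
Extend $\sigma$ from $I$ to $\bR$ by $\sigma(x+|I|)=(-1)^n\sigma(x)$. The extension
satisfies the conditions of Lemma 4.2.

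Consider the pairs with exactly one point in $I$. Those of length greater than $1$ have
total weight $O(\delta)$ by (4.1). The ends of $I$ belong to $\CZ$, so Lemma 4.1 applies
at both of them with $\rho=o_\delta(1)$. On the remaining pairs, both $H$ and
$\Gamma_\sigma$ therefore agree, up to measure $o_\delta(1)$, with the graph of exact
stripes of width $u$ that has a wall at the given end. So the edges leaving $I$ have the
same weight in $H$ and in $\Gamma_\sigma$ up to $o_\delta(1)\le\kappa/8$. With (4.9) and
(4.6), this gives
$$
\int_I\big(d_H-2S(a)\big)\le{\kappa\over8}-{1\over2}\CE_I,\qquad
\CE_I=W_++W_-+\sum_k\big((\ell_k-a)^2+m_k^2\big). \eqno(4.10)
$$

{\it Summation.} Let $r$ be the number of runs and $\beta$ the total length of the bad
intervals. At least $r-1$ bad intervals have both ends in $\CZ$. Adding (4.8) and
(4.10), we obtain
$$
{\kappa r\over8}+{\sqrt\delta\over100}\beta+{1\over2}\sum_I\CE_I
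\le3+2\big(S(a)L-W(H)\big). \eqno(4.11)
$$
The left-hand side is non-negative, and saturation does not decrease the weight. So
$M\le S(a)$, and $M=S(a)$ by Lemma 3.1.

From now on $\delta$ is fixed. Let $H$ be any triangle-free graph with
$W(H)\ge(M-\eta)L$, where $\eta\le1$ and $L\ge1/\eta$. By (3.4) we may assume that $H$
is $\delta$-saturated, at the cost of changing pairs of weight $O(\eta L)$. By (4.11),
$r$, $\beta$ and $\sum_I\CE_I$ are $O(\eta L)$. There are at most $2L$ walls, so the sum
of $|\ell_k-a|+m_k$ over all runs is $O(\sqrt\eta\,L)$.

Cut $[0,L]$ at the ends of the runs and at the points $z_k^*$ that correspond to their
interior walls, rounded to multiples of $1/R$. Let $\Gamma$ be the graph of this
partition. It is an $O(\sqrt\eta+1/R)$-crystal of width $a$. The pairs that do not lie
in a single run have weight $O(\beta+r)$. Inside the runs, $H\triangle\Gamma$ has total
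weight $O(\sum_I\CE_I+\sum m_k+L/R)$. Hence $W(H\triangle\Gamma)=O(\sqrt\eta+1/R)L$.
$\Box$

\section{Strong coupling}

We write $\Lambda=cR=NpR$ and $\pi(A)=\sum_{e\in A}p_e$, and we denote the complete
graph by $\CK$. By (3.2) and monotonicity, uniformly in the graph $A$,
$$
\pi(A)=\Lambda\big(W(A)/L+O(1/R)\big),\qquad
(V_0/2-o(1))\Lambda\le\pi(\CK)\le V_0\Lambda/2 . \eqno(5.1)
$$

\subsection{Containers for graphs with few triangles}

We use the container theorem for triangle-free graphs (\cite{BMS,ST}; see also
\cite[Section 2]{BMS2}), combined with the triangle removal lemma \cite{RS}, in the
following form. {\it For every $\rho>0$ there is $C_\rho$ such that for all large $m$
there is a map $U\mapsto C_m(U)$ between graphs on $m$ vertices with two properties.
Each $C_m(U)$ can be made triangle-free by deleting at most $\rho m^2$ edges. Each
triangle-free $G$ has a subgraph $U$ with $|U|\le C_\rho m^{3/2}$ and $G\subset C_m(U)$.}

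\vs
{\bf Lemma 5.1.} {\it For $\eta\in(0,1)$ and $B\ge1$ there is $\tau_0$ such that the
following holds eventually in the limit (2.2) with $\tau\ge\tau_0$. To each graph $U$
one can assign a graph $C(U)$ and a triangle-free graph $H(U)\subset C(U)$ with
$\pi(C(U)\setminus H(U))\le\eta\Lambda$, in such a way that every $G$ with at most
$B\Lambda$ edges and at most $B\Lambda/\zeta$ triangles has a subgraph $U$ with}
$$
|U|\le\eta\Lambda,\qquad|G\setminus(C(U)\cup U)|\le\eta\Lambda . \eqno(5.2)
$$

{\it Proof.} Split the vertices into consecutive blocks of size $m=\lceil kR\rceil$ and
a remainder of size less than $m$. For a large constant $k$, the pairs that do not lie
in one block have $\pi$-measure at most $\eta\Lambda/2$. Let $C(U)$ consist of these
pairs and of the containers $C_m$ of the restrictions of $U$ to the blocks, with
$\rho=\eta/(4k)$. Let $H(U)$ be the union of the triangle-free parts of these
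containers. Then $\pi(C(U)\setminus H(U))\le\eta\Lambda/2+p\rho mN\le\eta\Lambda$.

Put $\theta=\sqrt{\zeta\eta/(8B)}$. Every triangle-free graph is contained in $C(U)$
for one of its subgraphs $U$ with
$$
|U|\le C_\rho N\sqrt m\le x\theta\Lambda,\qquad x=C_\rho\sqrt{16Bk/(\eta\tau)} .
$$
By the choice of $\tau_0$ we can make $x$ as small as we wish; in particular $x\le\eta$.

Suppose that $G$ satisfies the two size bounds but has no subgraph as in (5.2). Keep
each edge of $G$ independently with probability $\theta$, and call the result $G'$. With
probability at least $3/4$ it has at most $\theta\eta\Lambda/2$ triangles. Deleting one
edge from each of them, we then find $U$ with
$$
|U|\le x\theta\Lambda,\qquad U\subset G',\qquad
|G'\setminus(C(U)\cup U)|\le\theta\eta\Lambda/2 .
$$
For a fixed $U\subset G$ of this size, the last two events are independent, and by
Chernoff's bound they occur together with probability at most
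$\theta^{|U|}e^{-\theta\eta\Lambda/8}$. The sum over $U$ is at most
$$
x^{-x\theta\Lambda}(1+x\theta)^{B\Lambda}e^{-\theta\eta\Lambda/8}
\le e^{-\theta\eta\Lambda/16}
$$
for small $x$. Since $\theta\Lambda=N\sqrt{R\tau\eta/(8B)}\to\infty$, this is a
contradiction. $\Box$

\subsection{Free energy and typical graphs}

{\bf Lemma 5.2.} {\it For every $\vep>0$ there is $\tau_0$ such that, in the limit (2.2)
with $\tau\ge\tau_0$, relation (2.5) holds and whp there is a triangle-free $H$ with}
$$
W(H)\ge(M-\vep)L,\qquad\|G-P_H\|_\Box\le\vep\Lambda . \eqno(5.3)
$$

{\it Proof.} Put $f=V_0/2-M$. If $H$ is a triangle-free graph of maximal weight, then
(5.1) and $p\to0$ give
$$
Z\ge\bP(G\subset H)=e^{-(f+o(1))\Lambda}. \eqno(5.4)
$$
Take $B=2V_0+1$. We have $\bP(|G|>B\Lambda)\le e^{-B\Lambda}\bE e^{|G|}\le
e^{(V_0-B)\Lambda}$. A graph with more than $B\Lambda/\zeta$ triangles has
$e^{-gX}\le e^{-B\Lambda}$, because $6g\ge\zeta$. So these two kinds of graphs
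contribute $o(Z)$ to $Z$.

Apply Lemma 5.1 with a small $\eta$. Every other graph belongs to one of the events
$$
\CE(U,U')=\{U'\subset G\subset C(U)\cup U'\},\qquad U\subset U',\quad|U'|\le2\eta\Lambda .
$$
Since $\pi(U')\le\eta\Lambda$ for $p\le1/2$,
$$
\bP(\CE(U,U'))\le\exp\{-\pi(\CK)+\pi(H(U))+2\eta\Lambda\}\prod_{e\in U'}p_e .
\eqno(5.5)
$$
Also
$$
\sum_{U,U'}\prod_{e\in U'}p_e\le\eta^{-2\eta\Lambda}\prod_e(1+2\eta p_e)
\le e^{(\eta'-2\eta)\Lambda},\qquad\eta'=\eta\big(2+V_0+2\log(1/\eta)\big). \eqno(5.6)
$$
Hence the probabilities of all these events sum to at most
$e^{(-f+\eta'+o(1))\Lambda}$. If $\eta'<\vep$, this and (5.4) give (2.5). For the events
with $W(H(U))<(M-\vep)L$ the bound has an extra factor $e^{-\vep\Lambda}$, so they
contribute $o(Z)$.

Under $\bP$ conditioned on $\CE(U,U')$ the edges are independent, and the mean of $G$
is within $6\eta\Lambda$ of $P_{H(U)}$ in the norm $\|\cdot\|_\Box$. For fixed vertex
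sets $I,J$, the variable $\sum_{i\in I,j\in J}G_{ij}$ is a sum of independent terms in
$[0,2]$, with variance at most $2V_0\Lambda$. By Bernstein's inequality it deviates from
its mean by more than $\vep\Lambda/2$ with probability at most $2e^{-\alpha\Lambda}$,
where $\alpha=\alpha(\vep,V_0)>0$. There are $4^N=e^{o(\Lambda)}$ pairs $I,J$. Choose
$\eta$ so that $12\eta\le\vep$ and $\eta'<\min(\vep,\alpha)$. By (5.4)--(5.6), the
graphs of the events $\CE(U,U')$ that violate the second inequality of (5.3) with
$H=H(U)$ then contribute $o(Z)$ in total. $\Box$

\subsection{Proof of Theorems 2.2 and 2.3 and of Corollary 2.1}

Relation (2.5) is part of Lemma 5.2. We apply that lemma with a small $\eta$ in place of
$\vep$ and obtain a graph $H$. Let $d(x)=d_i/(pR)$ for $x$ in the vertex $i$. The
absolute values of the row sums of a matrix add up to at most twice its norm
$\|\cdot\|_\Box$. So (5.3) and (3.2) give
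$$
{1\over L}\int_0^L|d-d_H|\le2\eta+4/R . \eqno(5.7)
$$
Together with Lemma 3.3, this proves part (ii) of Theorem 2.2.

In part (i), the bound on $\Delta$ comes from Lemma 3.1. Take $\eta=\vep^2$. Let $H'$ be
the $\vep$-saturated graph of Lemma 3.2, and let $D$ be its function (3.3). Since
$W(H')\le ML$, we have $W(H\triangle H')\le2V_0\vep L$. Thus
$\int_0^L|d-D|=O(\vep)L$. By (5.7),
$$
\bar d/(pR)\ge2M-O(\vep)=V_0/2+\Delta-O(\vep).
$$
The cells are shorter than $\ell_0$, so every closed interval of length $\ell_0$
contains a point where $D\le V_0/2+2\vep$. This gives (2.6) with $O(\vep)$ in place
of $\vep$.

Since $D$ is $1$-Lipschitz and $\Delta\le V_0/2\le\ell_0$, the integral of
$(\bar d/(pR)-D)_+$ over each such interval is at least $\Delta^2/2-O(\vep)$. Therefore
$$
\Omega={2\over L}\int_0^L\Big({\bar d\over pR}-d\Big)_+\ge{\Delta^2\over\ell_0}-O(\vep).
$$
The implied constants depend on $h$ only, so rescaling $\vep$ proves Theorem 2.2.

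For Theorem 2.3 we apply Proposition 4.1 to $H$ and use
$\|P_H-P_\Gamma\|_\Box\le2\pi(H\triangle\Gamma)$ with (5.1). The bound on the number of
edges outside $\Gamma$ follows from (2.9) applied to each of the two classes.

Finally, let $h(x)=e^{-|x|^\gamma}$. A Gaussian is completely positive, being the
convolution of a Gaussian with itself. For $\gamma\le2$ the function
$\exp(-t^{\gamma/2})$ is completely monotone, so by Bernstein's theorem $h$ is a mixture
of Gaussians and is completely positive. For $\gamma>2$ we have $1-h(x)=o(x^2)$ at zero.
No non-constant characteristic function has this property, so $\hat h$ takes a negative
value. As $\gamma\to\infty$ we have $h\to\chi$ in $L^1$, and
$\int_t^\infty h\le h(t)/\gamma$ for $t\ge1$ and $\gamma\ge1$. This proves
Corollary 2.1. $\Box$

\section{Weak coupling}

We prove Theorem 2.1 by comparing $\mu$ with the stationary law of a contracting,
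rotation invariant Markov chain. Contraction was used for the triangle model on
$G(n,p)$ in \cite{J1}, and for comparing stationary laws in \cite{RR}. Since $N/R$ may
grow arbitrarily fast, vertices of very large degree can occur, and we need a cut-off.

\subsection{Two birth and death chains}

In both chains each edge dies at rate $1$. In the first chain an absent edge $\{i,j\}$
is born at rate
$$
r_{ij}(G)=y_{ij}\prod_l(1-\zeta G_{il}G_{jl}),\qquad y_{ij}={p_{ij}\over1-p_{ij}} .
$$
The measure $\mu$ is reversible for this chain. For the second chain, put
$k=\lceil2V_0pR\rceil$ and $\vartheta(d)=\min\{1,(2-d/k)_+\}$, and let $\|i-j\|$ be the
distance in $\bZ/N\bZ$. The birth rates are
$$
\tilde r_{ij}(G)=\tilde y_{ij}\prod_l\big(1-\zeta\,\vartheta(d_l)G_{il}G_{jl}\big),
\qquad\tilde y_{ij}=p\,h(\|i-j\|/R).
$$
The empty graph can be reached from every state. So the second chain has a unique
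stationary law $\tilde\mu$, and this law is rotation invariant.

Adding an edge changes only those factors in which $l$ is one of its ends. If this end
had degree $d\ge2k$, its factors do not change. Otherwise their changes, summed over
all pairs $\{i,j\}$, are at most $\zeta(d+{d\choose2}/k)\le4k\zeta$. Eventually
$8k\zeta p\le16V_0\tau+8p\le1/2$, and then for all $G,G'$
$$
\sum_e|\tilde r_e(G)-\tilde r_e(G')|\le{1\over2}|G\triangle G'| . \eqno(6.1)
$$

Next,
$$
\Xi(G):=\sum_e|r_e(G)-\tilde r_e(G)|
\le\sum_e|y_e-\tilde y_e|+p\sum_ld_l^2\,1_{\{d_l>k\}} .
$$
The first sum is at most $2p\,\pi(\CK)+p\sum_{t\le N/2}t\,h(t/R)$. This is $o(\Lambda)$,
as one sees by splitting at $t=\sqrt{NR}$. The second sum increases with $G$, while
$e^{-gX}$ decreases. By the Harris inequality its mean under $\mu$ is at most its mean
under $\bP$. The latter is $o(N)$ by Chernoff's bound, since $\bE d_l\le k/2$ and
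$k\to\infty$. Thus $\bE_\mu\Xi=o(\Lambda)$.

\subsection{Proof of Theorem 2.1}

We couple two chains so that common edges die together and common non-edges are born
together at the smaller of the two rates. Each disagreement disappears at rate at least
$1$. New disagreements appear at a rate bounded by the sum of the absolute differences
of the birth rates.

If $G_t$ follows the first chain and $G'_t$ the second, then (6.1) gives
$$
{d\over dt}\bE|G_t\triangle G'_t|\le-{1\over2}\bE|G_t\triangle G'_t|+\bE\,\Xi(G_t).
$$
Starting from $\mu$ and $\tilde\mu$ and letting $t\to\infty$, we obtain a coupling of
these laws with
$$
\bE|G\triangle G'|=o(\Lambda). \eqno(6.2)
$$

For two copies of the second chain, the same inequality holds without $\Xi$. Let $T_t$
be the semigroup of this chain, $\nabla_e$ the difference under flipping the pair $e$,
and $c_e$ the rate of this flip. We get $\sum_i|\nabla_eT_td_i|\le2e^{-t/2}$. By
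stationarity, the mean total rates of births and of deaths are equal, and
$$
\sum_i{\rm Var}_{\tilde\mu}\,d_i
=\int_0^\infty\bE_{\tilde\mu}\sum_ec_e\sum_i(\nabla_eT_td_i)^2\,dt
\le4\,\bE_{\tilde\mu}\sum_ec_e\le8\sum_e\tilde y_e\le4V_0\Lambda .
$$
All degrees have the same mean $m$ under $\tilde\mu$. Hence
$\bE_{\tilde\mu}\sum_i|d_i-m|\le\sqrt{4V_0N\Lambda}=o(\Lambda)$, because $pR\to\infty$.
By (6.2), also $\bE_\mu\sum_i|d_i-m|=o(\Lambda)$. Since
$\Lambda\Omega\le2\sum_i|d_i-m|$, Theorem 2.1 follows. $\Box$

\section{On the phase diagram}

Three questions remain open. First, we do not locate the transition in $\tau$, and we
do not prove that it is unique. The variational principles of \cite{J2,KP} are a natural
starting point. Second, Theorem 2.2 does not decide whether the degrees are modulated
when $h$ is positive definite but not completely positive. Third, for
$h(x)=\exp(-|x|^\gamma)$ we prove modulation for all $\gamma>2$, but periodicity only
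for large $\gamma$, with no explicit bound. We do not know whether
$M=\max_\ell S(\ell)$ for all $\gamma>2$.

\end{document}
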